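\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\MLA}{\mathrm{MLA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\midw}{\mathrm{mid}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\epsilon}

\title{Simultaneous Hierarchical Clustering and Linear Arrangement\\
via Sparsest Cut and Leaf Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar and Chatziafratis observed that listing the leaves of a hierarchical
clustering gives a linear arrangement whose cost is at most Dasgupta's cost of
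the tree. The two optima can differ by a factor $\Theta(\log n)$, so this alone
gives only a logarithmic guarantee for the arrangement. We ask whether a single
tree can be good for both objectives. We show that \emph{every} tree that
minimizes Dasgupta's cost, and \emph{every} tree built by recursively taking
exact sparsest cuts, has a leaf order within a constant factor of the minimum
linear arrangement. This fails for approximate sparsest cuts, but we give a
polynomial-time repair. From any $\alpha$-approximate tree and any arrangement,
it builds an $O(\alpha\log(1/\eps))$-approximate tree whose leaf order costs at
most $1+\eps$ times the given arrangement. Finally, we show that the factor
$\log(1/\eps)$ is necessary. In particular, an optimal tree always supports a
nearly optimal arrangement, while an optimal arrangement may support no tree
better than $\Omega(\log n)$ times the optimum.
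\end{abstract}

\section{Introduction}\label{sec:intro}

A Hierarchical Clustering (HC) is usually shown as a dendrogram, and drawing a
dendrogram places the data points on a line. In a clustered heat map the same
order is used for the rows of the data matrix~\cite{ESBB}. The picture therefore
has two jobs: similar points should share small clusters, and they should be
drawn near each other.

Each job has a standard objective. Let $G=(V,E,w)$ be a graph on $n$ vertices
with nonnegative similarity weights. Let $T$ be a rooted tree with leaf set $V$;
we identify each node with its cluster of leaves. For an edge $e$, let $s_T(e)$
be the size of the smallest cluster containing both ends. Dasgupta's
cost~\cite{Das} of $T$, and the linear arrangement cost of an order
$\pi:V\to\{1,\dots,n\}$, are
\[
\cost(T)=\sum_{e\in E}w_e\,s_T(e),\qquad
\LA(\pi)=\sum_{uv\in E}w_{uv}\,|\pi(u)-\pi(v)| .
\]
We denote their minima by $\OPT$ and $\MLA$. We call $\pi$ a \emph{leaf order}
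of $T$ if every cluster of $T$ is an interval of $\pi$. Refining a tree never
increases its cost, so all our trees are binary. A leaf order is then a choice
of left child at each internal node.

The two objectives meet twice in the paper of Charikar and
Chatziafratis~\cite{CC}. Their hardness proof uses that $\LA(\pi)\le\cost(T)$
for every leaf order $\pi$ of $T$. Their $O(\log n)$ rounding theorem uses the
linear program that~\cite{ENRS} wrote for linear arrangement. Together these give
\begin{equation}\label{eq:sandwich}
\MLA\le\OPT\le O(\log n)\cdot\MLA ,
\end{equation}
and the path, with $\MLA=n-1$ and $\OPT=\Theta(n\log n)$, shows that the gap is
real. Yet the best tree for a path has a perfect leaf order. This suggests the
following question.
\begin{quote}
\emph{Does every graph have one dendrogram that is nearly optimal both as a
hierarchy and as an arrangement? Does the tree found by recursive sparsest cut
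already have this property?}
\end{quote}
The difficulty is that $\cost(T)$ forgets an edge once it is cut, whereas the
length of that edge depends on all later cuts. Moreover, we cannot afford to
lose $\MLA$ at each of the $\log n$ scales of the tree.

\subsection{Related Work}

Dasgupta~\cite{Das} proposed the Recursive Sparsest Cut (RSC) heuristic.
Charikar and Chatziafratis~\cite{CC} proved that with $\alpha$-approximate cuts
it is an $O(\alpha)$-approximation for HC, which gives $O(\sqrt{\log n})$
by~\cite{ARV}. Cohen-Addad et al.~\cite{CKMM} obtained the constant $27/4$, and
Roy and Pokutta~\cite{RP} gave an $O(\log n)$-approximation by linear
programming.

For linear arrangement, recursion on $\alpha$-approximate cuts has long been
known to give $O(\alpha\log n)$~\cite{Han,LR}; see~\cite{AS} for a recent account.
That bound holds for every leaf order of the recursion tree. Better ratios came
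from spreading metrics~\cite{ENRS,RR}, culminating in
$O(\sqrt{\log n}\log\log n)$~\cite{CHKR,FL}.

The closest work is that of Bar-Yehuda, Even, Feldman and Naor~\cite{BEFN}. They
noted that divide-and-conquer algorithms ignore the freedom to swap children,
and they computed the best leaf order of a balanced tree in polynomial time.
Leaf ordering is also standard in data analysis~\cite{BGJ,KH}. These works
optimize over the leaf orders of a given tree. We know of no comparison of the
result with $\MLA$ beyond the logarithmic bounds above, and of no work that asks
for both objectives at once. What can be read off from~\eqref{eq:sandwich} is as
follows. If $\OPT=\lambda\cdot\MLA$, an optimal tree loses $\lambda$ on the
arrangement, and recursively splitting an optimal arrangement loses
$O(\log n/\lambda)$ on the tree. So some dendrogram is within $O(\sqrt{\log n})$
of both optima. In polynomial time, the linear program of~\cite{CC} gives
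$O(\log n)$ for both.

We borrow several ideas. Decomposing the cost into levels and charging over a
constant range of sizes come from~\cite{CC}. Flow certificates for sparse cuts
appear in~\cite{LaRa}, and tree rotations were used to analyze this objective
in~\cite{Jow}. Merging two sequences by increasing slope is the ratio rule from
scheduling~\cite{Sid}. The form of our trade-off is modeled on shallow-light
trees~\cite{KRY}.

\subsection{Our results and structure of the paper}

In Section~\ref{sec:rsc} we prove that every optimal tree and every exact RSC
tree has a leaf order of cost $O(\MLA)$ (Theorem~\ref{thm:draw}). This removes
the $\log n$ factor and answers both questions above. Given the tree, such an
order can be found in polynomial time. The theorem is structural, since these
trees are NP-hard to compute, and it is false for $2$-approximate cuts.

Section~\ref{sec:merge} handles arbitrary trees. From any tree $T$ and any order
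$\pi$ we compute in polynomial time a tree $T'$ with a leaf order $\pi'$ such that
\[
\LA(\pi')\le(1+\eps)\LA(\pi),\qquad
\cost(T')=O\big(\cost(T)+\log(1/\eps)\,\LA(\pi)\big)
\]
(Theorem~\ref{thm:merge}). Hence any two approximation ratios for the separate
problems are attained, up to constants, by one dendrogram. In
Section~\ref{sec:lower} we show that $\log(1/\eps)$ is optimal for every $\eps$
down to $1/\sqrt n$ (Theorem~\ref{thm:lower}). Section~\ref{sec:conclusion} lists
open questions, and two short proofs are deferred to Appendix~\ref{sec:omitted}.
We have not tried to optimize the constants, which are very large in
Section~\ref{sec:rsc}.

The idea common to both upper bounds is to view $\LA(\pi)$ as a budget of pairs
(edge, point that the edge passes over). A cut that disagrees with $\pi$
separates many such pairs, and each pair is separated only once. So only
disagreement with $\pi$ has to be paid for, however many scales the tree has.

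\section{Leaf Orders for RSC Trees and Optimal Trees}\label{sec:rsc}

We write $w(X,Y)$ for the weight of the set $E(X,Y)$ of edges between disjoint
sets $X$ and $Y$. If a node $A$ has children $S,R$, we put $h_A=w(S,R)$ and
$\sigma_A=h_A/(|S||R|)$. Thus $\cost(T)=\sum_Ah_A|A|$. In an \emph{exact RSC
tree}, the split of each $A$ has the least sparsity $\sigma_A$ among all cuts of
$G[A]$. We use only three properties of the tree.

\begin{definition}
A tree is \emph{well-cut} if the following hold for every internal node $A$ with
children $S,R$, named in either order.
\begin{enumerate}
\item[(W1)] $|S\setminus X|\cdot w(X,R)\le|A|\cdot w(X,S\setminus X)$ for all
$X\subseteq S$.
\item[(W2)] $\sigma_S\ge\sigma_A$ if $S$ is not a leaf.
\item[(W3)] $w(X,A\setminus X)\ge\frac1{12}\sigma_A\min(|X|,|A\setminus X|)^2$
for all $X\subseteq A$.
\end{enumerate}
\end{definition}

\begin{claim}\label{cl:wellcut}
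Exact RSC trees and optimal trees are well-cut.
\end{claim}
\begin{proof}
By exchange arguments; see Appendix~\ref{sec:omitted}.
\end{proof}

\subsection{Ordering the children by their medians}\label{sec:medians}

Fix any order $\pi$, and let $L=\LA(\pi)$. The symbol $<$ on vertices refers to
$\pi$, and $X_{<z}$, $X_{>z}$ are the points of $X$ before and after $z$. An edge
\emph{passes over} $z$ if $z$ lies strictly between its ends. For an edge $e$
inside $A$, let $\ell_A(e)$ be one plus the number of points of $A$ that it
passes over. Let $\Phi(A)=\sum_{e\subseteq A}w_e\ell_A(e)$, so that $\Phi(V)=L$.

Given a partition $(S,R)$ of $A$, define
\[
o(z)=w(R_{<z},R_{>z})\ \text{ for }z\in S,\qquad
o(z)=w(S_{<z},S_{>z})\ \text{ for }z\in R.
\]
Now fix a well-cut tree $T$, and write $o_A$ for this function at node $A$.
Splitting $A$ releases the budget
\begin{equation}\label{eq:delta}
\Delta_A:=\Phi(A)-\Phi(S)-\Phi(R)=\sum_{z\in A}o_A(z)+\sum_{e\in E(S,R)}w_e\ell_A(e),
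\qquad\text{and}\qquad\sum_A\Delta_A=L .
\end{equation}

At each node we choose a left child $S$, a right child $R$ and a gap of $\pi$,
the \emph{pivot}, so that at least half of $S$ is before the pivot and at least
half of $R$ is after it. (Scan $\pi$ until half of one child has been seen.) Let
$\pi_T$ be the resulting leaf order. We will show that $\LA(\pi_T)=O(L)$. Note
that the pivot property is symmetric under reversing $\pi$.

Put $\beta=10^{-4}$ and $\gamma=10^{-7}\beta^4$. Let $A^-$ and $A^+$ be the
smaller and the larger child of $A$. If $|A^-|<\gamma|A|$, we call $A$ a
\emph{peel} and say that it \emph{removes} $A^-$. Otherwise $A$ is
\emph{balanced}. We first show that the edges of a balanced cut attach near the
ends at which the two children meet.

\begin{claim}\label{cl:depth}
If $A$ is balanced, with left child $S$ and right child $R$, then
\[
\sum_{uv\in E,\ u\in S,\ v\in R}w_{uv}\big(|S_{>u}|+|R_{<v}|\big)=O(\Delta_A).
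\]
\end{claim}
\begin{proof}
By symmetry it suffices to bound
$\sum w_{uv}|R_{<v}|=\sum_{z\in R}w(S,R_{>z})$. Call $z\in R$ \emph{early} if
$|S_{<z}|<|S|/4$. Suppose $z$ is not early. The edges from $S_{<z}$ to $R_{>z}$
are cut edges passing over $z$, and (W1) gives
$w(S_{>z},R)\le(4/\gamma)\,o_A(z)$. By~\eqref{eq:delta}, such points contribute
at most $(4/\gamma)\Delta_A$ in total.

Suppose there are $k\ge1$ early points. They contribute at most $kh_A$. They all
precede the pivot, and more than $|S|/4$ points $u\in S$ lie between the last of
them and the pivot. For such $u$, both $R_{<u}$ and $R_{>u}$ have at least $k$
points. Applying (W1) to each of these two sets and adding gives
$kh_A\le2|A|\,o_A(u)$. Summing over $u$ gives $kh_A\le(8/\gamma)\Delta_A$.
\end{proof}

\subsection{The total cost of the peels}

Let $P=\sum_{A\text{ peel}}h_A|A|$. Although $\cost(T)$ may be as large as
$L\log n$, we will see that the peels account for only $O(L)$ of it.

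The \emph{window} $W(A)$ of a peel $A$ is the chain of nodes $B\subseteq A$ with
$|B|>|A|/2$. We call $A$ \emph{crowded} if the peels in $W(A)$ remove at least
$\beta|A|$ points in total, and \emph{isolated} otherwise. Write
$P=P_{\rm cr}+P_{\rm iso}$ accordingly.

\begin{claim}\label{cl:crowded}
$P_{\rm cr}\le O(L)+P/4$.
\end{claim}
\begin{proof}
Let $A$ be crowded and $r=|A|$; note that $r>1/\gamma$. Let $\Delta^W_A$ be the
sum of $\Delta_B$ over $W(A)$, and let $P_A$ be the sum of $h_B|B|$ over the
peels in $W(A)$. Go down the window until its peels have removed at least
$\beta r/2$ points. Let $M$ be the set of these points, and let $B^*$ be the last
peel used.

The peels of the window from $B^*$ on remove at least $\beta r/2$ points. So
(W2) gives $P_A\ge\sigma_{B^*}\cdot\frac{\beta r}2\cdot\frac r4\cdot\frac r2$.
Let $H$ be the total weight cut at the nodes from $A$ to $B^*$, inclusive. By
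(W2) again, $H\le\sigma_{B^*}r^2/2$. Hence $Hr\le8P_A/\beta$.

For $z\in M$, let $Q_z$ be the removed set that contains $z$. Let $o^*(z)$ be the
weight of the edges inside $A\setminus Q_z$ that pass over $z$. Each of these
edges is counted with $z$ in $\Phi(A)$ and is separated from $z$ within the
window. So $\sum_{z\in M}o^*(z)\le\Delta_A^W$. Also
\[
\sum_{z\in M}w(Q_z,A\setminus Q_z)\le\gamma r\cdot2H\le16(\gamma/\beta)P_A .
\]
The cut of $A$ with side $A_{<z}\cup Q_z$ has weight at most
$o^*(z)+w(Q_z,A\setminus Q_z)$. At least $\beta r/4$ points $z\in M$ have
$\beta r/10$ or more points of $A$ on each side. For these $z$, both sides of the
cut have size at least $\beta r/20$, so by (W3) its weight is at least
$\sigma_A\beta^2r^2/4800$. Therefore
\[
h_Ar\le\frac{|A^-|}{r}\,\sigma_Ar^3
\le\frac{|A^-|}{r}\cdot20000\,\beta^{-3}\big(\Delta_A^W+16(\gamma/\beta)P_A\big).
\]
Fix a node $B$. The peels $A$ with $B\in W(A)$ have sizes in $[|B|,2|B|)$, and
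they remove disjoint subsets of the largest of them. So $\sum|A^-|/|A|\le2$ over
these peels. Summing over all crowded $A$ gives
$P_{\rm cr}\le40000\,\beta^{-3}(L+16(\gamma/\beta)P)\le O(L)+P/4$.
\end{proof}

An isolated peel may agree perfectly with $\pi$ and release almost no budget.
This happens when we cut a light edge near the end of a heavy path. To pay for
such peels, we record in a flow how much capacity crosses each cluster from left
to right. Whenever this flow can be increased, we gain budget.

\begin{claim}\label{cl:isolated}
$P_{\rm iso}\le O(L)+P/4$.
\end{claim}
\begin{proof}
We first observe that
\begin{equation}\label{eq:iso}
\text{on a root-to-leaf path, the isolated peels of size at most $t$ remove at
most $2\beta t$ points.}
\end{equation}
Indeed, let $A$ be the first of them. Those in $W(A)$ remove fewer than
$\beta|A|$ points, and the others have size at most $|A|/2$. Now use induction.

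\emph{The flow.} We perform the splits of $T$ one at a time, from the top. For
each edge $e$ inside a current cluster we maintain a flow $f_e\in[-w_e,w_e]$,
initially zero, counted as positive in the direction of $\pi$. Let $\ex(u)$ be
the net flow leaving $u$ along the edges inside its current cluster. The potential
\[
\Theta=\sum_{B\text{ current}}\ \sum_{e\subseteq B}(w_e-f_e)\,\ell_B(e)
\]
starts at $L$, stays nonnegative, and does not increase at a split.

Just after splitting an isolated peel $A$, put $b=|A^+|$. Let $F$ and $F'$ be the
first and the last $\lceil b/4\rceil$ points of $A^+$. Add to $f$ a maximum flow
from $F$ to $F'$ in the residual network of $G[A^+]$, and call its value
$\phi_A$. A unit sent from $u$ to $v$ lowers $\Theta$ by the distance from $u$ to
$v$ in the order of $A^+$, which is at least $|A|/3$. Hence
\begin{equation}\label{eq:aug}
\sum_A\phi_A|A|\le3L .
\end{equation}
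After the augmentation there is a saturated cut $X$ of $A^+$ with $F\subseteq X$
and $X\cap F'=\emptyset$. By (W2) and (W3),
\[
\sum_{u\in X}\ex(u)=w(X,A^+\setminus X)\ge\sigma_Ab^2/192 .
\]
On the other hand, $\sum_{u\in A^+_{<z}}\ex(u)\le o_A(z)$ for every $z\in A^-$.
Let $N_A(u)$ be the number of $z\in A^-$ for which $u$ lies in the symmetric
difference of $X$ and $A^+_{<z}$. Summing over $z\in A^-$ gives
\begin{equation}\label{eq:pay}
\frac{h_A|A|}{200}\le\frac{\sigma_Ab^2|A^-|}{192}
\le\Delta_A+\sum_{u\in A^+}N_A(u)\,|\ex(u)| .
\end{equation}

\emph{Paying for the excess.} We bound $|\ex(u)|$ by the sum of the absolute
values of its past changes. A unit of change at $u$ is thus charged $N_A(u)$ by
each isolated peel $A$ that later evaluates~\eqref{eq:pay} with $u\in A^+$. Since
$N_A(u)\le|A^-|$, a unit created while processing a node $B$ is charged at most
$2\beta|B|$ in total, by~\eqref{eq:iso}. An augmentation creates at most
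$2\phi_B$ units, and splitting a peel creates at most $2h_B$. By~\eqref{eq:aug},
all these units are charged at most $12\beta L+4\beta P$.

It remains to consider a unit created at $u$ by a balanced split. Let $B'$ be the
child containing $u$, and let $d=|B'_{<u}|$. At a later peel $A$ with $u\in F$,
only points $z<u$ are counted by $N_A(u)$. The removed sets are disjoint, so these
peels charge at most $d$ in total. A later peel with $u\in A^+\setminus F$ has
$b\le4d$ and so $|A|\le5d$. By~\eqref{eq:iso}, these peels charge at most
$10\beta d\le d$ in total. So the unit is charged at most $2|B'_{<u}|$, and by
symmetry at most $2|B'_{>u}|$. A cut edge $e$ creates at most $w_e$ units at each
end. By Claim~\ref{cl:depth}, the units created by balanced splits are therefore
charged $O(L)$.

Summing~\eqref{eq:pay} gives $P_{\rm iso}\le O(L)+800\beta P\le O(L)+P/4$.
\end{proof}

Adding the two claims, we obtain
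\begin{equation}\label{eq:peels}
P=O(L).
\end{equation}

\subsection{The edges cut at balanced nodes}

By Claim~\ref{cl:depth}, the edges of a balanced cut are short right after the
cut is made. We must show that later cuts do not move their ends far. We attach
to each end a path that runs across its cluster. A cut that moves the end must
then disagree with $\pi$ along this path.

\begin{claim}\label{cl:balanced}
The edges cut at balanced nodes contribute $O(L)$ to $\LA(\pi_T)$.
\end{claim}
\begin{proof}
Let $A$ be balanced, with left child $S$ and right child $R$. For $u\in S$, let
$d(u)$ be the number of points of $S$ that follow $u$ in $\pi_T$. A cut edge $uv$
has length $1+d(u)$ plus the symmetric term for $v$, and $\sum_ew_e\le L$. So it
suffices to prove that $\sum_A\sum_{u\in S}w(u,R)\,d(u)=O(L)$.

\emph{Paths.} Put $\theta=\gamma/4$ and $K=1/(\theta\gamma)$. Give each $u\in S$
the supply $w(u,R)$, and let the first $\lceil\theta|S|\rceil$ points of $S$ in
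$\pi$ be sinks. If $X\subseteq S$ contains no sink, then (W1) gives
$w(X,R)\le K\,w(X,S\setminus X)$. By the max-flow min-cut theorem, the supplies
can be routed to the sinks in $G[S]$ with at most $Kw_e$ on each edge $e$.
Decompose this flow into weighted simple paths.

\emph{Charges.} For an internal node $B$ and an edge $e\subseteq B$, define
$\chi_B(e)$ as follows.
\begin{itemize}
\item If $e$ lies in one child, $\chi_B(e)$ is the number of points of the other
child that $e$ passes over.
\item If $e$ is cut and $B$ is a peel, $\chi_B(e)=|B|$.
\item If $e=xy$ is cut and $B$ is balanced, with $x$ in the left child $S'$ and
$y$ in the right child $R'$, then $\chi_B(e)=\ell_B(e)+|S'_{>x}|+|R'_{<y}|$.
\end{itemize}
By \eqref{eq:delta}, \eqref{eq:peels} and Claim~\ref{cl:depth},
\begin{equation}\label{eq:chi}
\sum_B\sum_{e\subseteq B}w_e\chi_B(e)=O(L).
\end{equation}

Fix a path $p$ of the decomposition, starting at $u$. Let
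$S=B_0\supset B_1\supset\cdots$ be the clusters inside $S$ that contain $u$, and
put $Q_i=B_i\setminus B_{i+1}$. Then $d(u)$ is the sum of $|Q_i|$ over those $i$
for which $Q_i$ is the right child. Let $p_i$ be the longest initial segment of
$p$ inside $B_i$. Let $U_i$ be the set of points of $B_i$ that precede every
vertex of $p_i$, so that $|U_0|\le\theta|B_0|$. Put
\[
\chi_i=|(Q_i)_{>u}|+\sum_{e\in p_i}\chi_{B_i}(e),
\]
with $\chi_i=0$ at the leaf. Let $k$ be the first index at which $B_k$ is a leaf,
or $|U_k|>2\theta|B_k|$, or $\chi_k\ge\theta\gamma|B_k|$. Each step $i<k$ has one
of two types.

\emph{Type I: $p_i$ lies inside $B_{i+1}$.} Then $U_{i+1}\subseteq U_i$. Every
point of $Q_i\setminus U_i$ follows $u$ or is passed over by an edge of $p_i$, so
\begin{equation}\label{eq:typeI}
\chi_i\ge|Q_i\setminus U_i| .
\end{equation}
Hence $|Q_i|<(\theta\gamma+2\theta)|B_i|<\gamma|B_i|$, and $B_i$ is a peel that
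removes $Q_i$. Suppose $Q_i$ is the right child. Then at least
$|B_i|/4\ge|U_i|$ points of $B_i$ precede the pivot, so the prefix $U_i$ precedes
the pivot. At least half of $Q_i$ follows it. Thus $|Q_i|\le2\chi_i$.

\emph{Type II: $p_i$ uses an edge cut at $B_i$.} Since $\chi_i<|B_i|$, the node
$B_i$ is balanced. Let $vv'$ be the first cut edge of $p_i$, with
$v\in B_{i+1}$. Each point of $Q_i$ follows $u$, or precedes $v'$, or equals
$v'$, or is passed over by an edge of $p_i$ between $u$ and $v'$. If $Q_i$ were
the right child, $\chi_i$ would count all these points, and we would have
$\chi_i\ge|Q_i|\ge\gamma|B_i|$. So $Q_i$ is the left child and adds nothing to
$d(u)$. Moreover
\[
|U_{i+1}|\le|(B_{i+1})_{<v}|\le\chi_i<\theta\gamma|B_i|\le\theta|B_{i+1}| .
\]

We conclude that $d(u)\le2\sum_{i<k}\chi_i+(|B_k|-1)$. The last term is zero if
$B_k$ is a leaf, and at most $K\chi_k$ if $\chi_k\ge\theta\gamma|B_k|$. Otherwise
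$|U_k|>2\theta|B_k|$. Let $j\le k$ be the largest index such that $j=0$ or step
$j-1$ has type II. Then $|U_k|\le|U_j|\le\theta|B_j|$, so $|B_k|<|B_j|/2$. Now
\eqref{eq:typeI} gives
$\sum_{i=j}^{k-1}\chi_i\ge|B_j|-|B_k|-|U_j|\ge|B_k|/2$. In all cases,
\[
d(u)\le(K+4)\sum_{i\le k}\chi_i
\le(K+4)\Big(|S_{>u}|+\sum_{i\le k}\sum_{e\in p_i}\chi_{B_i}(e)\Big).
\]

Multiply by the weight of $p$, and sum over all paths and all $A$. The terms
$|S_{>u}|$ give $O(L)$ by Claim~\ref{cl:depth}. For the other terms, recall that
before step $k$ the point $u$ enters the right child of every balanced $B_i$. So
if a node $B$ occurs as $B_i$ with $i\le k$, then $A$ is the lowest balanced
proper ancestor of $B$ that has $B$ in its left subtree. Thus $B$ is used by the
paths of only one $A$, and they put at most $Kw_e$ on each edge $e$. Now
\eqref{eq:chi} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:draw}
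There is an absolute constant $C$ such that every optimal tree and every exact
RSC tree has a leaf order of cost at most $C\cdot\MLA$. Given the tree, such an
order can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $\pi$ be an optimal arrangement. In any leaf order, the edges cut at peels
contribute at most $P$, which is $O(\MLA)$ by~\eqref{eq:peels}. In $\pi_T$ the
other edges contribute $O(\MLA)$ by Claim~\ref{cl:balanced}. For the algorithm,
see Appendix~\ref{sec:omitted}.
\end{proof}

\begin{remark}\label{rem:approx}
The theorem is false for $2$-approximate sparsest cuts. Take the unit-weight path
on $n=2^k$ vertices. In each subpath with $r\ge4$ vertices, cut out the middle
half, and then separate the two outer quarters at no cost. The first cut has
sparsity $8/r^2$ against an optimum of $4/r^2$. In any leaf order the two
quarters lie on the same side of the middle half, so one of the two cut edges is
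longer than $r/4$. Each vertex lies in at least $\lfloor k/2\rfloor$ such
subpaths. Hence every leaf order costs $\Omega(n\log n)$, while $\MLA=n-1$.
\end{remark}

\section{Merging an Arbitrary Tree with an Arbitrary Arrangement}\label{sec:merge}

By Remark~\ref{rem:approx}, an approximate tree must sometimes be changed. In
this section $T$ is any tree, $\pi$ is any order, $L=\LA(\pi)$ and
$0<\eps\le1/2$. We keep the notation $<$, $\Phi$ and $o(\cdot)$ of
Section~\ref{sec:medians}.

\subsection{The algorithm}

We maintain a sequence of \emph{blocks} that partition $V$, starting from the
single block $V$. The \emph{current order} lists the blocks in sequence, each
sorted by $\pi$. A step replaces a block $A$ of size $r\ge2$ by two or more
consecutive blocks, and puts a binary tree over them. When all blocks are
singletons we have a tree $T'$ and a leaf order $\pi'$. We track three quantities
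for each step.
\begin{itemize}
\item Its \emph{price} is its contribution to $\cost(T')$.
\item Its \emph{budget} $\Delta$ is $\Phi(A)$ minus the sum of $\Phi$ over the
new blocks. The budgets add up to $L$.
\item Its \emph{spread} is the total weighted length, after the step, of the
edges that it cuts, plus $\sum_{u\in A}w(u,V\setminus A)\,\mathrm{disp}(u)$. Here
$\mathrm{disp}(u)$ is the distance by which the step moves $u$.
\end{itemize}

A \emph{triple} in $A$ is an edge $e\subseteq A$ together with a point $z\in A$
that it passes over. Its weight is $w_e$. The triples in $V$ weigh at most $L$
in total. The \emph{classes} of $A$ are its intersections with the maximal
clusters of $T$ of size at most $r/\eps$. Let $g(A)$ be the weight of the edges
between different classes. Let $D(A)$ be the weight of the triples whose edge
lies in one class and whose point lies in another. Put
$\ext(A)=w(A,V\setminus A)$ and $\kappa=1/800$. If
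\begin{equation}\label{eq:rule}
D(A)>\kappa\,\ext(A)\,r+g(A)\,r/\eps ,
\end{equation}
we take a \emph{sorting step}. Otherwise we take a \emph{cutting step}. Both
steps color $A$ with two colors $S,R$ and replace its order by a \emph{shuffle},
that is, an order that agrees with $\pi$ on $S$ and on $R$.

\begin{claim}[Sorting step]\label{cl:sort}
If \eqref{eq:rule} holds, we can find a step that raises the cost of the current
order by at most $6\eps\Delta$, and has price $O(\log(1/\eps)\Delta)$ and spread
$O(\Delta)$.
\end{claim}
\begin{proof}
Write $D,g,\ext$ for $D(A),g(A),\ext(A)$. By the greedy algorithm for maximum
cut, we can color the classes so that, among the triples counted by $D$, those
whose edge and point get different colors weigh at least $D/2$. The new blocks
will be the maximal monochromatic runs of a shuffle. So $\Delta\ge D/2$.

Consider a gap of a shuffle with $i$ points of $S$ and $j$ points of $R$ to its
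left. Among the edges crossing it, let $p(i)$ be the weight of those with an end
in $S$ and none in $R$; the other end may be outside $A$. This depends only on
$i$. Define $q(j)$ in the same way for $R$. A shuffle is a monotone lattice path
from $(0,0)$ to $(|S|,|R|)$. The cost of the current order is a constant, plus
the sum of $p(i)+q(j)$ over the points of the path, plus the weighted length of
$E(S,R)$. The last term lies in $[0,gr]$.

Round $p$ and $q$ up to multiples of $\eta=\eps D/r$, obtaining $\tilde p$ and
$\tilde q$. By dynamic programming, find a path that minimizes the sum of
$\tilde p+\tilde q$ and, subject to this, has the fewest runs. The old order is
a shuffle, so the cost rises by at most
$2\eta r+gr\le3\eps D\le6\eps\Delta$.

The \emph{slope} of a run is the change of $\tilde p+\tilde q$ along it, divided
by its length. Swapping two adjacent runs of lengths $a,a'$ and slopes
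$\lambda,\lambda'$ changes the sum by $aa'(\lambda'-\lambda)$. If there are at
least three runs, a swap reduces their number, so the slopes are strictly
increasing along the path. Thus, read at the ends of the runs,
$\tilde p+\tilde q$ first strictly decreases, is constant along at most one run,
and then strictly increases. It is a nonnegative multiple of $\eta$, and at both
ends of the path it is at most $\ext+2\eta$. Hence there are at most
$2\,\ext/\eta+5=O(1/\eps)$ runs. Also, the edges of $G[A]$ that cross a boundary
between runs weigh at most $\ext+2\eta+g=O(D/r)$. Both conclusions are trivial
if there are only two runs.

Put a binary tree of depth $O(\log(1/\eps))$ over the runs, respecting their
order. Each of its levels costs $O(D)$, which bounds the price.

The displacement term of the spread is at most $\ext\cdot r=O(D)$. The weighted
length of the edges of $G[A]$ rises by at most $3\eps D+\ext\cdot r=O(D)$, so the
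newly cut edges have weighted length at most $\Delta+O(D)$.
\end{proof}

For a cutting step, descend from the root of $T$, always to a child that contains
the most points of $A$. Stop at the first cluster that contains at most $2r/3$ of
them. Let $S$ be its intersection with $A$, and let $R=A\setminus S$. Both sets
have at least $r/3$ points, and
\begin{equation}\label{eq:fresh}
\text{every cluster of $T$ that meets both $S$ and $R$ has size greater than $2r/3$.}
\end{equation}
The \emph{middle} $M$ of $A$ is obtained by deleting the first and the last
$\lfloor r/8\rfloor$ points. Put $h(A)=w(S,R)$, $\midw(A)=w(M,V\setminus A)$ and
$O_A=\sum_{z\in A}o(z)$, where $o$ refers to the partition $(S,R)$.

\begin{claim}[Cutting step]\label{cl:cut}
We can split $A$ into two blocks of size at most $7r/8$ without raising the cost
of the current order. The price is at most $24\,O_A+(3h(A)+\midw(A))\,r$, and the
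spread is at most $\Delta$.
\end{claim}
\begin{proof}
Each color has at least $r/12$ points in $M$. So there are $x\in S\cap M$ and
$y\in R\cap M$ with $o(x),o(y)\le d:=12\,O_A/r$. Exchanging the names of the
colors if needed, assume $x<y$. For $u\in M$, let $\mu(u)$ be the weight of the
edges from $u$ to the other color or to $V\setminus A$. Then
$\mu(M)\le2h(A)+\midw(A)$. Define
\[
\hat o(z)=o(z)-\mu(R\cap M_{<z})\ \text{ for }z\in S\cap M,\qquad
\hat o(z)=o(z)-\mu(S\cap M_{>z})\ \text{ for }z\in R\cap M .
\]
Replace $x,y$ by a closest pair $x<y$ with $x\in S\cap M$, $y\in R\cap M$ and
$\hat o(x),\hat o(y)\le d$. Let $I$ be the set of points of $A$ strictly between
them. Then $\hat o(z)>d$ for all $z\in I$.

The new blocks are $A_1=S_{<y}\cup R_{<x}$ and $A_2=A\setminus A_1$. This moves
$S\cap I$ in front of $R\cap I$ and moves nothing else. The block $A_1$ contains
$A_{\le x}$ and $A_2$ contains $A_{\ge y}$, which gives the size bound. The price
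is as stated, because
\[
w(A_1,A_2)\le o(x)+o(y)+h(A)\le2d+\mu(M)+h(A).
\]

After the move, the edges of the other color that pass over $z$ weigh $o(x)$ if
$z\in S\cap I$, and $o(y)$ if $z\in R\cap I$. Counting the pairs whose order is
reversed, we also have
\[
\sum_{u\in I}\mu(u)\,\mathrm{disp}(u)
=\sum_{z\in S\cap I}\mu(R\cap I_{<z})+\sum_{z\in R\cap I}\mu(S\cap I_{>z}).
\]
So the change in the weighted length of the edges inside $S$ and inside $R$, plus
$\sum_u\mu(u)\,\mathrm{disp}(u)$, equals
\[
\sum_{z\in S\cap I}\big(\hat o(x)-\hat o(z)\big)
+\sum_{z\in R\cap I}\big(\hat o(y)-\hat o(z)\big)\le0 .
\]
An edge grows by at most the displacements of its ends. Hence the new weighted
length of the edges of $G[A]$, plus
$\sum_uw(u,V\setminus A)\,\mathrm{disp}(u)$, is at most $\Phi(A)$. This gives
both remaining assertions.
\end{proof}

\subsection{Summing over the steps}

\begin{theorem}\label{thm:merge}
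Given a tree $T$, an order $\pi$ and $0<\eps\le1/2$, one can compute in
polynomial time a tree $T'$ with a leaf order $\pi'$ such that
\[
\LA(\pi')\le(1+\eps)\LA(\pi)\qquad\text{and}\qquad
\cost(T')=O\big(\cost(T)+\log(1/\eps)\,\LA(\pi)\big).
\]
\end{theorem}
\begin{proof}
There are fewer than $n$ steps. By Claims~\ref{cl:sort} and~\ref{cl:cut}, we have
$\LA(\pi')\le(1+6\eps)L$; at the end we replace $\eps$ by $\eps/6$. The sorting
steps have total price $O(\log(1/\eps)L)$, and all steps have total spread $O(L)$.

Consider a cutting step on a block $A$ of size $r$. For a triple, let $\tau$ be
the size of the smallest cluster of $T$ that contains its three points.
By~\eqref{eq:fresh}, every triple counted by $O_A$ has $\tau>2r/3$. Let $Y(A)$ be
the weight of those with $\tau\le r/\eps$. Each of the others is counted by
$D(A)$, or else its edge joins two classes. So $O_A\le Y(A)+D(A)+g(A)r$. Since
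\eqref{eq:rule} fails, the price of the step is at most
\[
24\,Y(A)+24\kappa\,\ext(A)\,r+48\,g(A)\,r/\eps+3h(A)\,r+\midw(A)\,r .
\]
We sum each term over the cutting steps. The blocks of the cutting steps that
contain a given vertex shrink by a factor $7/8$ or better each time. So those of
size at most $t$ have total size at most $8t$.
\begin{itemize}
\item A triple is counted by $Y(A)$ only if $\eps\tau\le r<3\tau/2$. This happens
$O(\log(1/\eps))$ times, so $\sum Y(A)=O(\log(1/\eps)L)$.
\item An edge $e$ is counted by $g(A)$ only if $r<\eps s_T(e)$. So
$\sum g(A)r/\eps\le8\,\cost(T)$.
\item An edge $e$ is counted by $h(A)$ only if $r<3s_T(e)/2$. So
$\sum h(A)r\le12\,\cost(T)$.
\item An edge $e$ is counted by $\ext(A)$ only if $A$ contains one of its ends
and $r\le s_{T'}(e)$. So $\sum\ext(A)r\le16\,\cost(T')$.
\item Let $\lambda_e$ be the largest length of $e$ in the current order at any
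time after it is cut. Then $\sum_ew_e\lambda_e$ is at most the total spread. If
$e$ is counted by $\midw(A)$, its current length exceeds $r/8$. So
$\sum\midw(A)r\le128\sum_ew_e\lambda_e=O(L)$.
\end{itemize}
Altogether
$\cost(T')\le384\kappa\,\cost(T')+O(\cost(T)+\log(1/\eps)L)$, and
$384\kappa<1/2$.
\end{proof}

\begin{corollary}\label{cor:both}
From an $\alpha$-approximate tree and an $\alpha'$-approximate arrangement, one
can compute in polynomial time a tree of cost $O(\alpha\log(1/\eps))\OPT$ with a
leaf order of cost at most $(1+\eps)\alpha'\,\MLA$.
\end{corollary}
\begin{proof}
If $\LA(\pi)>\cost(T)$, output $T$ with any leaf order. Otherwise apply
Theorem~\ref{thm:merge}.
\end{proof}

For example, the algorithms of~\cite{CC,ARV} and~\cite{CHKR,FL} now yield one
dendrogram with ratio $O(\sqrt{\log n})$ for HC and
$O(\sqrt{\log n}\log\log n)$ for linear arrangement. Any improvement for either
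problem carries over.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the factor $\log(1/\eps)$ cannot be improved, even with
unlimited running time. Our graph consists of parallel paths. A good tree pulls
the paths apart, while a good arrangement has to advance along all of them at the
same speed.

Let $m$ be a multiple of $4$ and $n=m^2$. The graph $G_m$ has vertices $(i,j)$
for $1\le i,j\le m$. In each row $i$, the vertices $(i,j)$ and $(i,j+1)$ are
joined by an edge of weight $j(m-j)$. Any two vertices in the same column are
joined by an edge of weight $2$. For an order $\pi$, let $x_i(\tau)$ be the
number of vertices of row $i$ among its first $\tau$ vertices.

\begin{claim}\label{cl:speed}
Let $1/m\le\eps\le1$ and $\LA(\pi)\le(1+\eps)\MLA$. Then at least half of the
rows $i$ satisfy $|x_i(\tau)-\tau/m|\le3\sqrt\eps\,m$ for all $\tau$.
\end{claim}
\begin{proof}
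Let $X$ be a set of $\tau$ vertices, with $x_i$ of them in row $i$. Routing one
unit between every pair of a row puts exactly $j(m-j)$ on its $j$th edge. So the
edges of row $i$ cut by $X$ weigh at least $x_i(m-x_i)$. The column edges cut
between rows $i$ and $i'$ weigh at least $2|x_i-x_{i'}|$. We have
\[
\sum_ix_i(m-x_i)=\frac{\tau(n-\tau)}m-\frac1m\sum_{i<i'}(x_i-x_{i'})^2
\]
and $|x_i-x_{i'}|\le m$. Therefore
\[
w(X,V\setminus X)\ge\frac{\tau(n-\tau)}m+\sum_{i<i'}|x_i-x_{i'}|
\ge\frac{\tau(n-\tau)}m+\frac m2\sum_i\Big|x_i-\frac\tau m\Big| .
\]
Summing over the prefixes of $\pi$ gives
$\LA(\pi)\ge\frac{m^5-m}6+\frac m2\sum_{i,\tau}|x_i(\tau)-\tau/m|$. Listing the
vertices column by column, with the rows always in the same order, shows that
$\MLA\le m^5/6+m^4/3$. Hence $\sum_{i,\tau}|x_i(\tau)-\tau/m|\le2\eps m^4$, and
half of the rows have $\sum_\tau|x_i(\tau)-\tau/m|\le4\eps m^3$.

Since $x_i$ is nondecreasing and lies in $[0,m]$, a deviation of size $d$ at one
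time forces this sum to be at least $md^2/2$. (Look at the next $md$ times if the
deviation is positive, and at the previous $md$ times if it is negative.) So
$d\le3\sqrt\eps\,m$ in these rows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1/m\le\eps\le10^{-4}$. If a tree $T$ for $G_m$ has a leaf order of cost at
most $(1+\eps)\MLA$, then $\cost(T)=\Omega(\log(1/\eps))\cdot\OPT$. In
particular, if $T$ has an optimal arrangement as a leaf order, then
$\cost(T)=\Omega(\log n)\cdot\OPT$.
\end{theorem}
\begin{proof}
The column edges weigh at most $m^3$ in total, and the row edges at most
$m^4/6$. Separating the rows first shows that
$\OPT\le m^3\cdot n+(m^4/6)\cdot m\le2m^5$.

As in~\cite{CC}, let $E_T(t)$ be the set of edges $e$ with $s_T(e)>t$, so that
$\cost(T)=\sum_{t\ge0}w(E_T(t))$. These are the edges between different maximal
clusters of size at most $t$. Fix $t$ with $\sqrt\eps\,n\le t\le n/28$, and a row
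given by Claim~\ref{cl:speed}. Each of these clusters is an interval of the leaf
order, so it contains at most $t/m+6\sqrt\eps\,m\le7t/m$ vertices of the row.
The part of the row with $m/4\le j\le3m/4$ therefore meets at least $n/(14t)$
clusters. So at least $n/(28t)$ of its edges are in $E_T(t)$, and each weighs at
least $3m^2/16$. Summing over $m/2$ rows gives $w(E_T(t))=\Omega(m^5/t)$, and
summing over $t$ gives $\cost(T)=\Omega(m^5\log(1/\eps))$. For the last
statement, take $\eps=1/m$.
\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

We showed that hierarchical clustering and linear arrangement can be solved by
the same dendrogram, and that their roles are not symmetric. Insisting on an
optimal tree costs a constant factor in the arrangement. Insisting on an
arrangement within $1+\eps$ of optimal costs a factor $\Theta(\log(1/\eps))$ in
the tree.

The constant in Theorem~\ref{thm:draw} is surely far from the truth, and it would
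be good to know the right value. We also ask whether the theorem degrades
gracefully: does every tree $T$ have a leaf order of cost
$O(\MLA+\cost(T)-\OPT)$? Finally, our algorithm for finding the leaf order has a
very large exponent. Is there a fast rule, perhaps ordering the children by
their medians in some easily computed order, that achieves a constant factor?

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Claim~\ref{cl:wellcut}]
Let $A$ have children $S,R$, and put $r=|A|$ and $b=|R|$. Property (W1) is
trivial for $X=\emptyset$ and $X=S$. So let $S=X\cup X'$ be a partition into
nonempty sets of sizes $x,x'$.

\emph{Exact RSC trees.} Property (W3) is immediate. The cuts of $A$ with sides
$X$ and $X'$ have sparsity at least $\sigma_A$, that is,
\[
w(X,X')+w(X,R)\ge\sigma_Ax(x'+b),\qquad
w(X,X')+w(X',R)\ge\sigma_Ax'(x+b).
\]
Adding these and using $w(X,R)+w(X',R)=\sigma_A(x+x')b$ gives
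$w(X,X')\ge\sigma_Axx'$. This implies (W2). The second inequality also gives
\[
w(X,R)\le w(X,X')+\sigma_Axb\le(1+b/x')\,w(X,X'),
\]
which implies (W1).

\emph{Optimal trees.} Rebuild the subtree at $A$ as follows. First split off
$X'$, then separate $X$ from $R$, and inside these three sets use the
restrictions of $T$. The size $s_T(e)$ drops by $x'$ for edges in $E(X,R)$. It
rises by at most $r$ for edges in $E(X,X')$, and it does not rise for any other
edge. By optimality $x'w(X,R)\le r\,w(X,X')$, which is (W1).

If $X,X'$ are the children of $S$, the rise is exactly $b$. Then
$x'w(X,R)\le b\,h_S$, and likewise $x\,w(X',R)\le b\,h_S$. Hence
$h_A\le b\,h_S(1/x+1/x')=b|S|\sigma_S$, which is (W2).

For (W3), let $Z\subseteq A$ have size $z$ with $1\le z\le r/2$. Rebuild the
subtree at $A$ by first splitting off $Z$ and then using the restrictions of
$T$. Consider an edge $e$ that $T$ cuts at a node $B\subseteq A$. If
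$e\in E(Z,A\setminus Z)$, its size rises by $r-|B|$. Otherwise it drops by at
least $\min(|B\cap Z|,|B\setminus Z|)$. By optimality,
\[
r\cdot w(Z,A\setminus Z)\ge\sum_{B\subseteq A}h_B\min(|B\cap Z|,|B\setminus Z|).
\]
The nodes $B\subseteq A$ with $|B|>r-z/2$ form a chain, and their smaller
children have at least $z/2$ points in total. For each of them the minimum is at
least $z/2$, and (W2) gives $h_B\ge\sigma_A|B^-|\cdot3r/8$. So
$w(Z,A\setminus Z)\ge3\sigma_Az^2/32\ge\sigma_Az^2/12$.
\end{proof}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:draw}]
The edges cut at peels contribute $O(\MLA)$ in every leaf order. So it suffices
to minimize the contribution of the edges cut at balanced nodes, and this
minimum is $O(\MLA)$ by Claim~\ref{cl:balanced}. We adapt the dynamic program
of~\cite{BEFN}.

Suppose $uv$ is cut at $A$. Its length is one plus a sum of terms, one for each
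internal node $B\subsetneq A$ that contains $u$ or $v$. The term is the size of
the child of $B$ containing neither end if that child lies between $u$ and $v$,
and zero otherwise. It depends only on the orientations of $A$ and $B$. Thus our
objective is a constant plus a sum, over nodes $B$, of a function of the
orientations of $B$ and of its balanced ancestors.

Passing a balanced node multiplies the cluster size by at most $1-\gamma$, so a
node has at most $\gamma^{-1}\ln n$ balanced ancestors. For every node and every
orientation of its balanced ancestors, we compute from the bottom up the least
total contribution of its subtree. The table has $n^{O(1/\gamma)}$ entries.
\end{proof}

\end{document}
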